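# Streaming LapSum: The Memory Cost of Exact-Budget Differentiable Top-$k$

Claude

*Autonomous unpublished manuscript*

## Abstract

LapSum turns $n$ scores into a soft top-$k$ mask of total mass $k$ by solving for a single threshold. Fast LapSum finds this threshold from a sample and one pass, storing about $n^{2/3}$ scores when their distribution is regular. We ask how much any solver has to store, and determine the answer up to logarithmic factors for every fixed number of passes $P$, every temperature and every precision $\epsilon$. When the score range equals the temperature, the optimal memory is
$$\min\big\{n^{1/P},\ \epsilon^{-1/(2^{P+2}-P-4)}\big\},$$
so one, two and three passes have precision exponents $1/3$, $1/10$ and $1/25$. The upper bound is deterministic and uses a bracket that narrows while the scores are being read. The lower bound holds for all randomized solvers. We also prove that sampling cannot make the exact solve cheaper in the worst case: it needs $\Omega(n^{1/P})$ bits even if the scores are shuffled and a random half of them is available for free. The hard median of a shuffled stream needs only $\mathcal O(n^{1/(2P)})$ stored scores, so in this model smoothing makes selection harder.

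## 1 Introduction

A softmax normalizer can be accumulated in one pass with two registers. Scores can therefore be produced in chunks and discarded. The same property would be useful for differentiable top-$k$, whose inputs now contain millions of pixels, Gaussians or retrieval candidates.

For LapSum (Struski et al., 2025), the normalizer is the threshold $b$ in
$$p_i=\sigma\Big(\frac{r_i-b}{t}\Big),\qquad \sum_{i=1}^n p_i=k,\tag{1}$$
where $\sigma$ is the Laplace CDF and $t>0$ is the temperature. Scores known to lie on one side of $b$ can be compressed into a count and an exponential sum. Fast LapSum (Antczak et al., 2026) uses a sample to bracket $b$, compresses both tails, and stores the scores in between. Under regularity assumptions it stores $\mathcal O(n^{2/3})$ scores in expectation. Without them it may store all $n$.

How much of this middle set is necessary? The answer does not follow from the theory of hard selection. The rank of a pivot can be estimated from part of the input. Whether a pivot lies above the soft threshold can depend on the precise value of every score. On the other hand, the budget equation is smooth enough for Newton-type acceleration, which hard selection lacks.

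We quantify both effects:

- **An exact solver without distributional assumptions.** For $L$-bit scores, $P$ passes and $\mathcal O(Ln^{1/P}\log n)$ registers suffice deterministically (Theorem 1).
- **The optimal trade-off between passes, memory, temperature and precision.** Our upper and lower bounds agree up to logarithmic factors throughout the parameter range (Theorem 2).
- **A separation between soft and hard selection.** Shuffling and free samples do not improve the exponent $1/P$. In particular, an exact solver that uses a uniform sample and one pass needs linear memory on some inputs (Theorem 3).

## 2 Related Work

**Threshold Solvers.** Struski et al. (2025) solve (1) in closed form after sorting. Antczak et al. (2026) add the sampled bracket and tail compression, following the approach of Floyd and Rivest (1975). Prof-K (Dziarmaga et al., 2026) uses a sampled filter for hard top-$k$. We reuse the closed-form root and tail compression. We know of no earlier memory lower bound for LapSum.

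**Selection in Streams.** Munro and Paterson (1980) show that $P$-pass hard selection takes about $n^{1/P}$ stored elements, and that $\mathcal O(n^{1/(2P)})$ suffice for the median of a randomly ordered stream. Guha and McGregor (2009) prove the adversarial-order lower bound for general algorithms. They also show that $\mathcal O(\log\log n)$ passes and polylogarithmic memory suffice in random order. Chakrabarti et al. (2008) develop communication lower bounds that survive random partitioning of the input.

Our reductions start from the known hardness of pointer chasing (Nisan and Wigderson, 1993; Viola and Wigderson, 2009). At scales above the temperature, we use the standard encoding of a pointer by counts, as Guha and McGregor do. The encoding below the temperature is new.

**Sketches of Piecewise Smooth Sums.** Andoni et al. (2020) show that evaluating a one-dimensional hinge loss to accuracy $\epsilon$ from a one-pass sketch takes about $\epsilon^{-1/2}$ space. Their algorithm grows a tree of cells that split when full. We adopt this data structure, and our one-pass exponent $1/3$ is the natural counterpart of their result. What we add is a way to reuse the tree during the next pass, together with matching bounds for every $P$.

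## 3 Background: LapSum in a Stream

We measure scores in units of the temperature, so $t=1$. The Laplace CDF $\sigma(u)$ equals $\sigma_-(u)=\frac12e^u$ for $u\le0$ and $\sigma_+(u)=1-\frac12e^{-u}$ for $u\ge0$. The threshold $b$ is the unique solution of $\Psi(b)=k$, where
$$\Psi(x)=\sum_i\sigma(r_i-x)$$
is the *budget curve*. For $|u|\le1$,
$$0\le\sigma_-(u)-\sigma_+(u)=\cosh u-1\le u^2,\qquad \sigma'(u),\ \sigma_\pm'(u)\ge\frac1{2e}.\tag{2}$$

The *summary* of a group of scores consists of its size, $\sum e^{r_i}$ and $\sum e^{-r_i}$. It determines the group's contribution to $\Psi(x)$ whenever the group lies on one known side of $x$.

The threshold is nondecreasing in each score and commutes with translations. Hence rounding each score by at most $\delta$ moves $b$ by at most $\delta$. Since $\log\sigma$ is 1-Lipschitz, an estimate with $|\hat b-b|\le\epsilon$ gives every mask entry, and the total mass, within a factor $e^{\pm\epsilon}$.

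**Model.** An input has at most $n$ scores and an integer budget strictly between zero and its length. The length and budget are known in advance. A *$P$-pass solver* reads the scores $P$ times in the same order and outputs a threshold from its final state. Writing the mask afterwards is an element-wise operation, which we do not count.

For $n\ge2$, $R\ge1$ and $0<\epsilon\le\frac12$, let $\mathrm{Mem}_P(n,R,\epsilon)$ be the least positive number of memory bits with which a solver achieves $|\hat b-b|\le\epsilon$ with probability at least $2/3$ on every input with scores in $[0,R]$. Thus $R$ is the ratio of score range to temperature. We write $\Lambda=\log(nR/\epsilon)$. Throughout, $P\ge1$ is fixed, and implied constants may depend on it.

## 4 Streaming LapSum: Solving in Few Passes

### 4.1 Exact Solve with a Moving Bracket

An obvious solver uses one pass to choose pivots and another to evaluate $\Psi$ at them. It spends two passes on each reduction of the middle set. To spend only one, we overlap these steps.

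During a pass, each score is added to the summary of a cell. A cell that becomes full closes, and later scores go to its two halves. Afterwards, the only unknown contributions to $\Psi$ at a cell's split point come from that cell and its ancestors. All of those scores arrived *before* the cell closed. The next pass therefore learns which half contains $b$ just before any score belonging to either half arrives. It can build a new tree on the surviving scores at the same time.

**Theorem 1 (Exact solve).** *Suppose the scores belong to a known set of at most $2^L$ real numbers, where $L\ge1$. A deterministic $P$-pass solver computes $b$ exactly with $\mathcal O(Ln^{1/P}\log n)$ real registers.*

Appendix A gives the proof. The theorem covers floating-point scores, arbitrary ties and extreme budgets. As in Antczak et al. (2026), exactness refers to real arithmetic with exponentials, logarithms and square roots.

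### 4.2 Trading Precision for Memory

By (2), placing a nearby score on the wrong branch causes only a quadratic error. Suppose $b$ lies in a window of width $w\le1$, and a fraction $\mu$ of the nearby scores is still unresolved. Appendix B shows that a pass with about $S$ cells achieves
$$(w,\mu)\ \longmapsto\ \big(\mu w^2/S^3,\ \mu/S\big).\tag{3}$$
Iterating (3) produces the exponents
$$\alpha_m=2^{m+2}-1,\qquad\beta_m=2^{m+2}-m-4.$$
They satisfy $\alpha_0=3$, $\beta_0=0$ and
$$\alpha_m=2\alpha_{m-1}+1,\qquad\beta_m=2\beta_{m-1}+m+2.\tag{4}$$
Define
$$S_P(R,\epsilon)=\min_{0\le m<P}\Big(\frac{R^{\alpha_m}}{\epsilon}\Big)^{1/((P-m)\alpha_m+\beta_m)}.\tag{5}$$
The index $m$ counts the passes that remain once the window is narrower than the temperature.

**Theorem 2 (Optimal memory).** *Let $S^\star=\min\{n^{1/P},S_P(R,\epsilon)\}$. Then*
$$\Omega(S^\star/\Lambda)\le\mathrm{Mem}_P(n,R,\epsilon)\le\mathcal O(S^\star\Lambda^3).$$
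*The upper bound is deterministic. The lower bound holds for $\mathcal O(\Lambda)$-bit scores and a budget equal to half the input length. For $R=1$,*
$$S^\star=\min\big\{n^{1/P},\ \epsilon^{-1/(2^{P+2}-P-4)}\big\}.$$

| Passes | $S^\star$ is the minimum of |
|---|---|
| 1 | $n,\quad R\,\epsilon^{-1/3}$ |
| 2 | $n^{1/2},\quad (R^3/\epsilon)^{1/6},\quad (R^7/\epsilon)^{1/10}$ |
| 3 | $n^{1/3},\quad (R^3/\epsilon)^{1/9},\quad (R^7/\epsilon)^{1/17},\quad (R^{15}/\epsilon)^{1/25}$ |

*Table 1: Optimal memory, up to logarithmic factors.*

## 5 Lower Bounds: What the Threshold Can Encode

### 5.1 Steering the Threshold Locally

Moving one score changes the budget curve everywhere. Four scores, however, can be moved together while their summary stays fixed. Such a move is invisible outside a small interval and adds an adjustable multiple of $\cosh$ near its center (Lemma 4).

We place these four-score gadgets on a tree of nested intervals. The gadgets at a node send the threshold to one of its children, and gadgets off the selected path have no effect. The threshold then identifies the end of a chain of pointers. The interval widths obey the same recurrence as (3), which is why the bounds in Theorem 2 match. Appendices C and D give the construction and the reduction.

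### 5.2 Shuffling and Sampling

Only the sum of the gadget settings at a node matters. We can therefore split a pointer into random additive shares, so that a solver has to see every share before it can follow the pointer. A random order then offers no advantage.

**Theorem 3 (Random order).** *Consider a $P$-pass solver that reads the scores in uniformly random order. Give it free access to a sample containing each score independently with probability $1/2$. Suppose that, for every input of at most $n$ scores in $[0,1]$, it finds $b$ within $n^{-10\cdot2^P}$ with probability at least $2/3$. Then it uses $\Omega(n^{1/P})$ bits. This holds already for $\mathcal O(\log n)$-bit scores.*

Appendix E gives the proof, and Theorem 2 shows that the exponent is optimal. For $P=1$, the theorem rules out a worst-case sublinear-memory version of the sampled bracket, whatever bracket rule or compression is used.

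## 6 Conclusion

We determined the streaming memory of the LapSum threshold up to logarithmic factors. An exact solve has the same exponent as hard selection in adversarial order, but it keeps that exponent when the scores are shuffled. At finite precision, smoothness becomes an advantage: below the temperature scale, each additional pass more than doubles the number of correct digits guaranteed by a given memory.

### 6.1 Limitations

The results concern worst-case inputs and a fixed number of passes. We have not optimized constants or logarithmic factors. Theorem 3 uses precision far beyond FP32, so it limits exact guarantees and does not conflict with the measured performance of Fast LapSum. Our solver is sequential, and we report no experiments.

# Appendix

## A Derivation of the Exact Solver

**Digests.** Let $U$ be the set of possible scores. A *cell* is a half-open interval. It is *atomic* if it contains at most one point of $U$. Any other cell has a *split point* in $U$ that divides its points of $U$ as evenly as possible between two subcells.

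A *digest* on a window $W$, with integer parameter $q$, starts with $q$ open root cells of equal length that partition $W$. The $\tau$-th inserted score is added to the summary of the open cell containing it, called its *home*. If this cell is non-atomic and now holds at least $\tau/q$ scores, it closes and records the current stream position. Its two subcells then open, empty. We also store the first $q$ inserted scores individually.

**Lemma 1.** *A digest of $a\ge1$ scores has at most $q+2q(1+\log a)$ cells. If $a>q$, the non-atomic cells containing any given point hold at most $2La/q$ scores in total.*

*Proof.* Give the $\tau$-th score weight $q/\tau$. A cell that closes at insertion $\tau$ holds at least $\tau/q$ scores, each of weight at least $q/\tau$. It therefore has weight at least one. The total weight is at most $q(1+\log a)$, and each closing creates two cells.

A non-atomic cell holds fewer than $a/q$ scores before its last insertion, so it ends with at most $\lceil a/q\rceil\le2a/q$. A point lies in at most $L$ non-atomic cells. ∎

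**Active scores.** Pass $j$ builds a digest $D_j$, with parameter $q_j$, on a window $W_j\ni b$. It inserts the scores indexed by an *active set* $A_j$, starting with $A_1=\{i:r_i\in W_1\}$.

Let $I_j(i)$ be the cell of $D_j$ that contains $b$ and was open when position $i$ was reached. This is the *moving bracket*. It is described by at most $L+1$ cells and their closing positions. Put
$$A_{j+1}=\{i\in A_j:\ r_i\in I_j(i)\cap W_{j+1},\ I_j(i)\text{ is non-atomic}\}.$$

An index can leave the active set in two ways. If $r_i\notin I_j(i)\cap W_{j+1}$, its side of $b$ is known, and we replace its term in the budget curve by the branch $\sigma_\pm(r_i-x)$ that is valid at $b$. Indices outside $A_1$ are treated in the same way. Otherwise, $r_i$ is the only possible value in the atomic cell containing $b$. We then keep its term and record just the multiplicity of that value.

Let $\Phi_j$ be the budget curve after these replacements for the indices outside $A_j$. It is strictly decreasing, and $\Phi_j(b)=k$. Its inactive part is described by two summaries and at most $j-1$ values with multiplicities.

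**Lemma 2 (Moving bracket).** *Suppose we know $D_j$, the inactive part of $\Phi_j$, the windows, and $I_1,\dots,I_{j-1}$. Then pass $j+1$ can compute $I_j(i)$ before reading $r_i$, using one additional summary per cell.*

*Proof.* Every cell lies on one side of each endpoint of a root cell. We can therefore evaluate $\Phi_j$ at these endpoints and find the root cell containing $b$. This is $I_j(1)$.

During the pass, the earlier brackets and windows decide whether $i\in A_j$. For such an index, $r_i\in I_j(i)$ holds exactly when its home contains $b$. In that case, add $r_i$ to a second summary attached to the leaf of the completed tree $D_j$ that contains $r_i$.

Suppose we have just read the position at which the current bracket $I$ closed, and let $x$ be its split point. The second summaries now contain exactly the scores whose home is $I$ or an ancestor of $I$. Every leaf lies on one side of $x$, so their contribution to $\Phi_j(x)$ is known. Every other home is a descendant of $I$ or is disjoint from $I$. It also lies on one side of $x$, and its original summary gives its contribution.

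Thus $\Phi_j(x)$ is known exactly. Since $b\ge x$ if and only if $\Phi_j(x)\ge k$, we can move to the correct subcell. ∎

It follows that pass $j+1$ recognizes the members of $A_{j+1}$ as they arrive. It can build $D_{j+1}$ and update the inactive part at the same time.

If $|A_j|\le q_j$, all active scores have been stored. Between consecutive stored values, $\Phi_j$ is a known linear combination of $1$, $e^x$ and $e^{-x}$. We then find $b$ from a quadratic equation and stop. Otherwise, Lemma 1 gives
$$|A_{j+1}|\le2L|A_j|/q_j.\tag{6}$$

**Proof of Theorem 1.** Use the window $[\min U-\log n,\max U+\log n)$, which contains $b$, and the parameter $q=\lceil2Ln^{1/P}\rceil$ in every pass. Unless the solver stops earlier, (6) gives $|A_P|\le n^{1/P}\le q$. Lemma 1 bounds the memory. ∎

## B Proof of the Upper Bound in Theorem 2

Suppose $W_1$ has length one and contains all later windows. Write $w_j$ for the length of $W_j$, and put $\mu_j=|A_j|/|A_1|$.

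**Lemma 3 (Window contraction).** *If $|A_j|>q_j$, then after pass $j$ we can compute a window $W_{j+1}\ni b$ with*
$$w_{j+1}\le33L\,\mu_jw_j^2/q_j^3.$$

*Proof.* For $x\in W_j$, the only unknown terms of $\Phi_j(x)$ belong to non-atomic cells containing $x$. Evaluate those terms with $\sigma_-$ and call the result $\widetilde\Phi(x)$. Every cell has length at most $w_j/q_j$. By Lemma 1 and (2),
$$0\le\widetilde\Phi(x)-\Phi_j(x)\le\theta:=2L|A_j|w_j^2/q_j^3.$$
Also by (2), each index in $A_1$ contributes at least $1/(2e)$ to $|\Phi_j'|$ on $W_1$, whether or not its term was replaced. Hence $|\Phi_j'|\ge\lambda:=|A_1|/(2e)$ there.

Now bisect $W_j$. If $\widetilde\Phi(x)<k$, then $b<x$. If $\widetilde\Phi(x)>k+\theta$, then $b>x$. Otherwise $|x-b|\le\theta/\lambda$. Stop in this last case, or when the remaining interval has length at most $3\theta/\lambda$. Either way we obtain a window of length at most $3\theta/\lambda$, and $12e<33$. ∎

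**Allocating the passes.** For $S\ge1$ and $0\le m<P$, let
$$E_m(S)=(S^{P-m}/R)^{\alpha_m}S^{\beta_m}.$$
By (5), $S_P(R,\epsilon)$ is the solution of $\max_mE_m(S)=1/\epsilon$. Since $\alpha_{m-1}+\beta_{m-1}=\beta_m$,
$$E_m(S)/E_{m-1}(S)=(S^{P-m}/R)^{2^{m+1}}.\tag{7}$$
For $R=1$ the maximum is attained at $m=P-1$, which gives the last formula in Theorem 2.

Put $\epsilon'=\epsilon/4$ and round the scores down to multiples of $\epsilon'$, so that $L=\mathcal O(\Lambda)$. Let $S=S_P(R,\epsilon')\le2S_P(R,\epsilon)$. We have $S^P\ge R$, since otherwise (7) would give $E_m(S)<1$ for every $m$. Choose the largest $m<P$ with $S^{P-m}\ge R$, and put $G=S^{P-m}/R$. Then $1\le G\le S$, and (7) gives
$$G^{\alpha_m}S^{\beta_m}=1/\epsilon'.$$

**The solver.** The first pass also forms the summary of all scores. This decides whether $b\in[0,R)$ and determines $b$ if it is outside. For $b\in[0,R)$, the passes are used as follows.

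1. Each of the first $P-m-1$ passes divides the current interval into $\lceil S\rceil$ equal parts, evaluates $\Psi$ at their endpoints, and keeps the part containing $b$. The final interval has length at most $S/G$.
2. Cover that interval by $\lceil S/G\rceil$ consecutive unit intervals. In one pass, build a digest with $q_1=\lceil4LG\rceil$ on each of them, and summarize the scores on either side of their union. These data give $\Psi$ at all endpoints. Keep the unit interval $W_1$ containing $b$ and its digest $D_1$, and merge the other summaries into the inactive part.
3. Use the remaining $m$ passes to build $D_2,\dots,D_{m+1}$ as in Appendix A, with $q_j=\lceil4LS\rceil$. After each digest, including $D_1$, shrink the window by Lemma 3.

Each stage uses $\mathcal O(SL\log n)$ registers. Put $s_1=G$, and $s_j=S$ for $j>1$. Unless the solver stops early with the exact root, (6) and Lemma 3 give
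$$\mu_{j+1}\le\mu_j/s_j,\qquad w_{j+1}\le\tfrac{33}{64}\,\mu_jw_j^2/s_j^3.\tag{8}$$
Start from $\mu_1=w_1=1$. Induction using (4) shows that, for $0\le\ell\le m$,
$$\mu_{\ell+2}\le G^{-1}S^{-\ell},\qquad w_{\ell+2}\le G^{-\alpha_\ell}S^{-\beta_\ell}.\tag{9}$$
The last window has length at most $\epsilon'$. Any point in it is within $2\epsilon'$ of the threshold of the unrounded scores.

**Finite precision.** Each term of $\Psi$ or $\Phi_j$ is $0$ or $1$, plus a signed exponential whose magnitude equals that of its derivative. Store the counts exactly. Store the positive exponential sums in floating point, with $\mathcal O(\Lambda)$-bit mantissas and exponents. Then $\Phi_j(x)-k$ is available, as an integer plus a floating-point number, with error at most $\xi|\Phi_j'(x)|$. Here $\xi$ is a sufficiently small constant multiple of $\epsilon$.

The function $\log|\Phi_j'|$ is 1-Lipschitz, so
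$$|\Phi_j(x)-k|\ge|\Phi_j'(x)|\,(1-e^{-|x-b|}).$$
If a sign test cannot be certified, it follows that $|x-b|=\mathcal O(\xi)$, and the solver returns $x$. All other sign decisions are correct. The same argument applies to $\Psi$, and any final root can be found by bisection.

In Lemma 3, numerical error and outward rounding of the endpoints add $\mathcal O(\xi)$ to the window length. Every window bound in (9) is at least $\epsilon'$, so the factor $33/64$ in (8) absorbs this addition. The solver therefore uses $\mathcal O(S\Lambda^3)$ bits. The same rounding and sign tests turn Theorem 1 into a solver with $\mathcal O(n^{1/P}\Lambda^3)$ bits. We use whichever is smaller. ∎

## C Encoding a Path in the Threshold

**Lemma 4 (Gadget).** *Let $0<g\le\frac18$. For every setting $z$ with $|z|\le g^2/2$, there are four scores in $(-4g,4g)$ whose budget curve $\psi_z$ satisfies*
$$\psi_z(y)-\psi_0(y)=\begin{cases}z\cosh y,&|y|\le g/2,\\0,&|y|\ge4g.\end{cases}$$
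*For $z=0$ the scores are $\pm g$ and $\pm3g$.*

*Proof.* Put $X=e^g+e^{3g}$ and $Y=e^{-g}+e^{-3g}$. Then $X,Y\ge1.55$, $X+Y\le4.16$ and $XY=4\cosh^2g$. For $|\zeta|\le g^2/2$, define $\gamma$ and $\rho\ge0$ by
$$\gamma=\frac12\log\frac{X+\zeta}{Y+\zeta},\qquad4\sinh^2\rho=4\sinh^2g+\zeta(X+Y+\zeta).$$
The last term has magnitude at most $2.1g^2$. Hence $\rho$ exists and $\rho\le1.25g$. Moreover, $|\gamma-2g|\le|\zeta|/1.5\le g/24$. The pair $Q(\zeta)=\{\gamma-\rho,\gamma+\rho\}$ therefore lies in $(g/2,4g)$. Since $4\cosh^2\rho=(X+\zeta)(Y+\zeta)$,
$$\sum_{u\in Q(\zeta)}e^u=X+\zeta,\qquad\sum_{u\in Q(\zeta)}e^{-u}=Y+\zeta.$$

Take the four scores $Q(-z)\cup(-Q(z))$. Both of their exponential sums equal $X+Y$, which proves the claim for $|y|\ge4g$. For $|y|\le g/2$,
$$\psi_z(y)=2-\tfrac12e^y(Y-z)+\tfrac12e^{-y}(Y+z)=\psi_0(y)+z\cosh y.\qquad∎$$

**A tree of gadgets.** Fix integers $d,T\ge1$, arities $B_0,\dots,B_d\ge1$, and $\eta\in(0,1]$. Consider the tree in which each node at depth $\ell\le d$ has $B_\ell$ children. Put $N_\ell=B_0\cdots B_{\ell-1}$ and
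$$M_\ell=\frac{TN_d}{N_\ell},\qquad g_0=\frac18,\qquad g_{\ell+1}=\frac{\eta g_\ell^2}{16(d+1)N_{\ell+1}}.\tag{10}$$

Assign a position $x_v$ to every node, with the root at zero. The children of a depth-$\ell$ node $v$ are spaced $8g_{\ell+1}$ apart, symmetrically about $x_v$. The *span* of $v$ is $(x_v-4g_\ell,x_v+4g_\ell)$. The spans of its children are disjoint and lie within distance $4B_\ell g_{\ell+1}\le g_\ell/2$ of $x_v$.

At each node of depth $\ell\le d$, center $M_\ell$ gadgets of scale $g_\ell$. This gives $n_0=4(d+1)TN_d$ scores in $(-\frac12,\frac12)$. Use the budget $n_0/2$. Distinct leaves have positions at least $8g_{d+1}$ apart.

**Lemma 5 (Path encoding).** *To each child $c$ of a depth-$\ell$ node one can assign a number $z_c$, with $|z_c|\le\eta M_\ell g_\ell^2/2$, so that the following holds. Let $u$ be a leaf. Suppose that, for every edge $v\to c$ on the path to $u$, the settings at $v$ sum to $z_c$. Then the threshold is $x_u$, regardless of the settings off this path.*

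*Proof.* We define the numbers from the root downwards. For a node $v$, form an input as follows. Along each edge leading to $v$, divide the number of the child equally among the gadgets of the parent. Set all other gadgets to zero. Let $\Psi_v$ be the resulting budget curve. We maintain $\Psi_v(x_v)=n_0/2$, which holds at the root by symmetry.

For a child $c$ of a depth-$\ell$ node $v$, put
$$z_c=\frac{\Psi_v(x_v)-\Psi_v(x_c)}{\cosh(x_c-x_v)}.$$
Since $|\Psi_v'|\le n_0/2$,
$$|z_c|\le\tfrac12n_0\cdot4B_\ell g_{\ell+1}=\eta M_\ell g_\ell^2/2.$$
Thus $z_c/M_\ell$ is an allowed setting, and Lemma 4 gives $\Psi_c(x_c)=n_0/2$.

Finally, $x_u$ is within $g_\ell/2$ of its ancestor at depth $\ell$, and it lies outside the span of every internal node off its path. By Lemma 4, the value of the budget curve at $x_u$ depends only on the sums of the settings at its ancestors. Under the hypothesis, this value is $\Psi_u(x_u)=n_0/2$. ∎

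We need one special case. Take $T=\eta=1$, $d=m+1\le P$, and arities $G,B,\dots,B,2$, with $m$ copies of $B$. Put $\omega_\ell=B_\ell g_{\ell+1}$. By (10),
$$\omega_1=\Theta(G^{-3}),\qquad\omega_{\ell+1}=\Theta\big(\omega_\ell^2\,G^{-1}B^{-\ell-2}\big)\quad(1\le\ell\le m).$$
Comparing with (4), we obtain a constant $\kappa_P>0$ such that
$$g_{d+1}\ge\kappa_P\,G^{-\alpha_m}B^{-\beta_m}.\tag{11}$$

## D Proof of the Lower Bound in Theorem 2

### D.1 Pointer Chasing

In the *pointer tree*, nodes at depths $0,\dots,P-1$ have $B$ children, and nodes at depth $P$ have two. Every internal node points independently to a uniformly random child. Player $\ell$ knows the pointers at depth $\ell$. In each of $P$ rounds, players $P,P-1,\dots,0$ write $s$ bits on a blackboard, in that order. They may use public randomness.

The following bound is standard. We include a proof of the form needed here.

**Lemma 6.** *If the leaf reached from the root can be recovered from the transcript with probability at least $0.6$, then $s\ge B/(100P4^P)$.*

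*Proof.* By averaging, assume the protocol is deterministic. Let $\Pi_j$ be the transcript of the first $j$ rounds. Let $V_j$ be the depth-$j$ node on the path, and let $Y_j$ list the pointers in its subtree. Write $\delta_j$ for the expected total variation distance between the law of $Y_j$ given $(\Pi_j,V_j)$ and the uniform law. Then $\delta_0=0$.

For $j<P$, condition on a value of $(\Pi_j,V_j)$, and let $\delta$ be the corresponding distance. The conditioning event is a product of conditions on the individual players' inputs, so these inputs remain independent. Write $Y_j=(J,Y^1,\dots,Y^B)$, where $J$ is the pointer at $V_j$ and $Y^c$ belongs to the subtree of its $c$-th child. Let $Z$ consist of the messages of players $P,\dots,j+1$ in round $j+1$. It has at most $Ps$ bits, and $J$ is independent of $(Y^1,\dots,Y^B,Z)$.

Replace the law of $Y_j$ by the uniform law. Keep the conditional law of $Z$ given $(Y^1,\dots,Y^B)$, extending it arbitrarily where it is undefined. This changes the joint law by $\delta$. Under the new law, independence gives
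$$I(Y^J;Z,J)=\frac1B\sum_cI(Y^c;Z)\le Ps/B.$$
By Pinsker's inequality, the law of $(Y^J,Z,J)$ is within $\sqrt{Ps/B}$ of the product of the uniform law and the law of $(Z,J)$. Under the original law, the corresponding distance is at most $2\delta+\sqrt{Ps/B}$.

Given $(Z,J)$, the remaining messages of the round depend only on players $j,\dots,0$, so they are independent of $Y^J=Y_{j+1}$. Hence $\delta_{j+1}\le2\delta_j+\sqrt{Ps/B}$, and $\delta_P\le2^P\sqrt{Ps/B}$. The last pointer $Y_P$ is guessed with probability at most $\frac12+\delta_P$. Therefore $\delta_P\ge0.1$. ∎

### D.2 Reduction to the Threshold

Put $\Delta=3+\log(n/\epsilon)$, and let $C$ be a sufficiently large constant depending on $P$. Let $B$ be the largest power of two not exceeding $S^\star/(C\Delta)$. We may assume $B\ge2$, since otherwise the claimed bound is trivial. Let $K$ be the largest power of two not exceeding $\max\{1,R/(3\Delta)\}$. Then $K\ge R/(6\Delta)$.

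**Scales above the temperature.** Take a *coarse tree* of height $h$ with $K'\le K$ leaves and constant arity on each level. Give each leaf a site on the line. Give each node of arity at least two a pair of sites, immediately to the left and right of the sites of its descendants. Space consecutive sites $\Delta$ apart. There are at most $3K-2$ sites, so their neighborhoods of radius $\frac12$ fit in $[0,R]$.

At each leaf, place a *block* of $n_0$ scores within $\frac12$ of its site, where $n_0$ is even. In the blocks used below, the block's own threshold for budget $n_0/2$ is within $1/16$ of the site.

Suppose a node has $a$ children, each with $n'$ scores in its subtree, and points to the $c$-th child from the left. Place $(a-c)n'$ scores at its left site and $(c-1)n'$ at its right site. Within its subtree, there are then $(a-1)n'$ scores on each side of the selected child. The whole input has a fixed even length, at most $2^hK'n_0$. We check below that this is at most $n$. Use half the length as the budget.

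The scores outside the selected block are equally divided between its two sides. On the unit interval around its site, their contribution differs from half their number by at most $\frac n2e^{1-\Delta}=\epsilon/(2e^2)$. By (2), the block's own curve has slope of magnitude at least $1/e$ there. The full threshold is therefore within $\epsilon/4$ of the selected block's own threshold.

**Case $K\ge2B^P$.** Use the pointer tree itself as the coarse tree, with two scores at each leaf site. The input length is $\mathcal O(B^P)$. Different leaves give block thresholds at least $\Delta>4\epsilon$ apart.

**Case $K\le B^P$.** Let $j\ge1$ be minimal with $B^j\ge K$. Put $m=P-j$, $G=B^j/K$ and $H=B/G$. Both $G$ and $H$ are positive integers. Use a coarse tree of height $j$ with arities $B,\dots,B,H$. At each of its $K$ leaves, place the gadget tree from (11).

Read each pointer at depth $j-1$ of the pointer tree as a pair in $\{1,\dots,H\}\times\{1,\dots,G\}$. The first coordinate selects a block. The second serves as the root pointer in each of the $H$ blocks below that node. Deeper pointers correspond directly to nodes of the blocks. A block node at depth $\ell$ that points to $c$ gives each of its gadgets the setting $z_c/M_\ell$. By Lemma 5, the selected block's threshold is the position of the leaf reached by the pointers.

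The input length is at most $2^jK\cdot4(m+2)GB^m=\mathcal O(B^P)$. Furthermore,
$$G\le\frac{6\Delta B^j}{R}\le\frac6C\cdot\frac{(S^\star)^j}{R},\qquad\text{so}\qquad G^{\alpha_m}B^{\beta_m}\le\frac6C\,E_m(S^\star)\le\frac6{C\epsilon}.$$
For large $C$, (11) gives $g_{d+1}\ge\epsilon$. Leaf positions in one block are at least $8\epsilon$ apart, and those in different blocks are at least $\Delta-1\ge4\epsilon$ apart.

**Simulation.** In both cases $B^P\le n/C^P$, so the input has at most $n$ scores when $C$ is large. Round the scores by at most $\epsilon/4$ to $\mathcal O(\Lambda)$ bits. A successful solver returns a point within $3\epsilon/2$ of the correct leaf position, which identifies the leaf.

Each score depends on at most one pointer, so one player can generate it. Concatenate the players' scores in speaking order. The players simulate the solver by writing its memory state on the blackboard. Lemma 6 gives memory $\Omega(B)=\Omega(S^\star/\Lambda)$. ∎

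## E Proof of the Random-Order Lower Bound

Choose a constant $T$ with
$$(P+1)\big(1-(2P+2)^{-4}\big)^T\le0.01.$$
Assume $n$ is large. Use the gadget tree with $d=P$, arities $B,\dots,B,2$, and
$$B=\Big\lfloor\Big(\frac{n}{4(P+1)T}\Big)^{1/P}\Big\rfloor,\qquad\eta=\frac1{200n^2}.$$
It has at most $n$ scores, which we translate into $[0,1]$.

For $n\ge1600$, (10) gives $g_{\ell+1}\ge g_\ell^2n^{-4}$, and hence $g_\ell\ge n^{4-5\cdot2^\ell}$. In particular, $g_{P+1}\ge n^{-10\cdot2^P}$. A solver with the accuracy in Theorem 3 therefore identifies the encoded leaf, even after the scores are rounded to $\mathcal O(\log n)$ bits.

**The reference input.** Choose independent uniform pointers. At a node of depth $\ell$, draw independent uniform variables $u_1,\dots,u_{M_\ell}\in[0,g_\ell^2/4]$. Give gadget $a$ the setting $u_a-u_{a+1}$, with indices taken cyclically. If the node points to $c$, add $z_c$ to the first setting. All settings are allowed, because $\eta M_\ell\le\frac12$, and their sum is $z_c$.

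Independently, give every score a uniform arrival time in $[0,1]$ and a fair coin that decides whether it is sampled. Call these its *labels*. The resulting order and sample have the distribution required by Theorem 3. By Lemma 5, the solver identifies the leaf with probability at least $2/3$.

**Moving the added term.** Adding $z_c$ to gadget $a$ instead of gadget 1 has the same effect as shifting $u_2,\dots,u_a$ by $z_c$. It changes the law of the node's settings by at most
$$M_\ell\,\frac{|z_c|}{g_\ell^2/4}\le2\eta M_\ell^2$$
in total variation. Summed over all nodes, this is at most $2\eta n^2=0.01$. The bound holds conditionally on all pointers and labels, so the choice of $a$ may depend on the labels.

**The protocol.** Divide $[0,1]$ into $P+1$ equal time intervals, assigned in order to players $P,\dots,0$. Draw all labels and all variables $u_a$ publicly. Call a gadget at depth $\ell$ *private* if its four scores arrive in the interval of player $\ell$ and none of them is sampled. Each gadget is private independently with probability $(2P+2)^{-4}$.

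At a node with a private gadget, the player holding its pointer adds $z_c$ to the first private gadget. At any other node, draw a substitute pointer publicly and add its number to gadget 1. Every player can now generate all scores in their own time interval, and the entire sample is public. They can therefore simulate the solver in $P$ rounds.

The pointers actually used are uniform and independent of the labels. The simulation is thus within $0.01$ in total variation of the reference experiment. Each node has at least $T$ gadgets, and the players' original path is independent of the labels. By the choice of $T$, that path meets a substituted pointer with probability at most $0.01$.

The players recover their leaf with probability at least $\frac23-0.02>0.6$. Lemma 6 gives memory $\Omega(B)=\Omega(n^{1/P})$, proving Theorem 3. ∎
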